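\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf 1}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\TP}{\mathrm{TP}}

\title{The Exact Price of Proportional Fairness\\ in Limited Resources Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk predictors are often used to choose the small fraction $c$ of a population that receives a scarce resource. Proportional fairness keeps such a choice from excluding the groups that are harder to predict, at some cost in utility. Bachmat and Livni Navon bounded this cost by a factor of $2$ for two equal-sized groups. They later bounded it by $1+\frac{1-\mu}{\lambda\mu}$ when there is a dominant group of size $\mu$ and utility has regularization weight $\lambda\ge1$. That bound diverges for small groups.

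We find the worst-case price exactly. In terms of the group size it is $\frac{\lambda}{\lambda-1+\mu}$. Our main result is that no assumption on the groups is needed for a bounded price: for every $c$ and $\lambda$, we give a closed formula for the worst case over all predictors and all partitions into groups. For ordinary proportional fairness it equals $1+1/c$. With equal base rates and $c\le 4/9$ it drops to exactly $1/(2\sqrt c-c)$, whereas equal opportunity can cost more than $1/(4c)$.
\end{abstract}

\section{Introduction}
A clinic that can test one patient in a hundred, or a school with few places in a special program, will often rank its candidates by a predicted probability. If the predictor is more informative on one group, that group can fill the entire top of the ranking, even when the need is the same everywhere. A fairness requirement moves some of the resource to the other groups. Before adopting one, the decision maker would like to know how many successful allocations it may cost.

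Bachmat and Livni Navon \cite{BLa} formalized this question. They showed that max-min fairness and equal opportunity can be very costly. In contrast, for two groups of equal size, proportional fairness keeps half of the optimal true positive count, up to the calibration error $\alpha$ \cite[Theorem 5.5]{BLa}. A revised version of their paper introduces $\lambda$-proportional fairness and allows many groups. If a group of size at least $\mu$ tail-dominates all the others and the distribution is non-degenerate, then by \cite[Theorem 5.1]{BLb} the true positive counts of the optimal allocation $h$ and the fair allocation $f$ satisfy
\begin{equation}\label{eq:old}
\TP(h)\le\Big(1+\frac{1-\mu}{\lambda\mu}\Big)\TP(f)+4\alpha .
\end{equation}
To our knowledge, this is the best bound known in this setting.

Protected groups are often small, for example when they are neighborhoods or intersections of several attributes. For every fixed $\lambda$, the factor in (\ref{eq:old}) tends to infinity as $\mu\to0$. We show that the true price stays bounded, and we compute it.

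\subsection{Our contributions}

\paragraph{Characterizing the worst case}
In Section \ref{sec:char} we show that for all group sizes, capacities and values of $\lambda$, the worst-case price is the value of an explicit program with three variables per group and one shared variable.

\paragraph{Finding the price for given group sizes}
In Section \ref{sec:sizes} we replace the factor in (\ref{eq:old}) by the optimal factor $\lambda/(\lambda-1+\mu)$, which is strictly smaller for every $\lambda>1$. For $\lambda=2$ and $\mu=0.01$ the guarantee improves from $50.5$ to less than $2$. For $\lambda=1$ we find the exact price for every list of group sizes and every capacity.

\paragraph{Finding the price for arbitrary groups}
Our main result is Theorem \ref{thm:main}. For every $c\in(0,1)$ and $\lambda\ge1$, it gives the exact worst-case price over any number of groups of any sizes, without assuming dominance or non-degeneracy. The formula has four regimes, and three groups suffice to approach it.

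\paragraph{Finding the price of an information gap}
Section \ref{sec:base} treats groups that have the same base rate and differ only in how well they are predicted. For $c\le4/9$ the worst-case price of proportional fairness is exactly $1/(2\sqrt c-c)$, while that of equal opportunity is at least $(1+c)^2/(4c)$. At a capacity of $1\%$ these are about $5.3$ and $25.5$.

\subsection{Related works}
The model and the fairness definitions are those of \cite{BLa,BLb}, and equal opportunity is due to Hardt et al.\ \cite{HPS}. The first-order description of proportional fairness is standard, see Kelly et al.\ \cite{KMT}. It is also the starting point in \cite{BLa,BLb}. Describing threshold policies by their selection rates goes back at least to Liu et al.\ \cite{LDRSH}.

Bertsimas et al.\ \cite{BFT} studied the price of fairness for $n$ players and a convex utility set. For equal maximal utilities, their bounds in multiplicative form are $n/(2\sqrt n-1)$ for proportional fairness and $(n+1)^2/(4n)$ for max-min fairness. Cao et al.\ \cite{CDG} obtained tight bounds for all $n$ and for unequal maximal utilities. We borrow from these works the idea of replacing an instance by its linearization at the fair point. The two rates in Section \ref{sec:base} parallel those of \cite{BFT}, with $1/c$ in the role of $n$. Their upper bounds grow with the number of players, and so do not imply ours.

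Bounds that depend on the number of agents are also known for a bounded discrete resource \cite{NPP}. In classification, Krishnaswamy et al.\ \cite{KJWCM} show that proportional fairness gives each group a guarantee that scales with its size. Donahue and Kleinberg \cite{DK} bound the cost of a different fairness requirement under uncertain demand.

\subsection{Open questions and discussion}
Two ranges of parameters are left without a closed formula. The first is $\lambda>1$ with a fixed list of group sizes, one of which is below $c$. Here the exact price is given only as the value of the program in Lemma \ref{lem:program}. The second is equal base rates with $c>4/9$ or $\lambda>1$, where we prove only upper bounds. It would also be interesting to know whether Theorem \ref{thm:main} extends to overlapping groups.

\section{Preliminaries and notations}\label{sec:prelim}
Let $\cD$ be a distribution over $\cX\times\{0,1\}$. The set $\cX$ is partitioned into $m\ge2$ groups $S_1,\dots,S_m$ of sizes $w_i=\Pr[x\in S_i]>0$, and $g(x)$ is the index of the group of $x$. A predictor is a function $p:\cX\to[0,1]$. We assume that its base rates $b_i=\E[p(x)\mid x\in S_i]$ are positive, since otherwise the fairness objective below is identically $-\infty$.

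For an allocation $f:\cX\to[0,1]$ we write
\[
a_i(f)=\E[f(x)\mid x\in S_i],\qquad u_i(f)=\E[f(x)p(x)\mid x\in S_i],\qquad U(f)=\sum_i w_iu_i(f).
\]
The true positive count is $\TP(f)=\E[f(x)y]$. Thus $U(f)$ is the true positive count on the simulated distribution, in which $y\sim\mathbf{Ber}(p(x))$.

For $c\in(0,1)$, let $\cF_c$ be the convex set of post-processings $f(x)=\tau(p(x),g(x))\in[0,1]$ with capacity $\E[f(x)]=c$. Among allocations with $a_i(f)=a$, the utility $u_i$ is maximized by a randomized threshold that serves the top $a$ fraction of $S_i$. This maximum is continuous in $a$.

\begin{definition}[\cite{BLa}]
Group $S_1$ has $t_0$-tail dominance over $S_i$ if $\Pr[p(x)>r\mid x\in S_1]\ge\Pr[p(x)>r\mid x\in S_i]$ for all $r\ge t_0$.
\end{definition}

\subsection{Proportional fairness}
Throughout, $\lambda\ge1$ and $\kappa=\lambda-1$.

\begin{definition}[\cite{BLa,BLb}]
An allocation is $\lambda$-proportionally fair if it maximizes
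\[
\sum_i w_i\log u_i(f)+\kappa\log U(f)
\]
over $f\in\cF_c$. The case $\lambda=1$ is called proportional fairness.
\end{definition}

In \cite{BLb} the same objective is written as $\lambda\log U(f)$ minus a Kullback--Leibler divergence. By the discussion above, the maximum is attained by a randomized group threshold, so optimizing only over thresholds gives a fair allocation in our sense. All maximizers have the same utilities $u_i>0$, because the logarithm is strictly concave.

\subsection{Price of fairness and calibration}
\begin{definition}
The price of an instance is $\max_{h\in\cF_c}U(h)/U(f)$, where $f$ is $\lambda$-proportionally fair. We denote by $\PoF(w,c,\lambda)$ the supremum of the price over all instances with group sizes $w=(w_1,\dots,w_m)$.
\end{definition}

The predictor is $\alpha$-calibrated if $\E\big[\,|\E[y\mid p(x),g(x)]-p(x)|\ \big|\ x\in S_i\big]\le\alpha$ for every $i$. Our lower bounds use $y\sim\mathbf{Ber}(p(x))$, so they hold for perfectly calibrated predictors. Our upper bounds transfer to the real outcomes with the same error term as in \cite{BLa}, by the following claim, proved in Appendix \ref{app:char}.

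\begin{claim}\label{claim:cal}
Let $p$ be $\alpha$-calibrated, $f,h\in\cF_c$ and $P\ge1$. If $U(h)\le P\cdot U(f)$, then $\TP(f)\ge\TP(h)/P-\alpha$.
\end{claim}

\section{Characterizing the worst case}\label{sec:char}
We first record the optimality conditions. A fair allocation uses one threshold per group, and this threshold increases with the utility of the group.

\begin{lemma}\label{lem:opt}
Let $f\in\cF_c$ have utilities $u_i=u_i(f)>0$, and write $a_i=a_i(f)$ and $U=U(f)$. Then $f$ is $\lambda$-proportionally fair if and only if
\begin{equation}\label{eq:foc}
\sum_i w_iu_i(h)\Big(\frac1{u_i}+\frac\kappa U\Big)\le\lambda\qquad\text{for all }h\in\cF_c .
\end{equation}
If $f$ is fair, then either $u_i=b_i$ for all $i$, or there is $\theta>0$ such that the following holds with $z_i=\theta(1+\kappa u_i/U)$ and $t_i=u_i/z_i$. Almost surely on $S_i$, $f=1$ where $p>t_i$ and $f=0$ where $p<t_i$. Moreover $a_i\le z_i$, and every allocation $h$, of any capacity, satisfies
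\begin{equation}\label{eq:tangent}
u_i(h)\le u_i+t_i\,(a_i(h)-a_i).
\end{equation}
\end{lemma}

When $u_i=b_i$ for all $i$ we call the instance \emph{saturated}. Its price is $1$. For other instances, the conditions of the lemma turn out to be all that limits the price.

\begin{definition}
A configuration for $(w,c,\lambda)$ consists of $\theta>0$, $v\in[0,\infty)^m$ and $a,a'\in[0,1]^m$ such that
\[
\sum_i w_iv_i=1,\qquad \sum_i w_ia_i=\sum_i w_ia_i'=c,\qquad a_i\le z_i:=\theta(1+\kappa v_i)\quad\text{for all }i.
\]
Its gain is $G=\sum_i w_iv_i(a_i'-a_i)/z_i$.
\end{definition}

Here $v_i$ represents $u_i/U$, and $a$ and $a'$ represent the rates of the fair allocation and of a competing one.

\begin{lemma}\label{lem:program}
For all $w,c,\lambda$ we have $\PoF(w,c,\lambda)=1+\sup G$, where the supremum is over all configurations.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:char}. The lower bound uses predictors with at most two values in each group.

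\section{The price of fairness}\label{sec:price}

\subsection{Groups of given sizes}\label{sec:sizes}
We begin with the setting of (\ref{eq:old}).

\begin{theorem}\label{thm:size}
Let $f$ be $\lambda$-proportionally fair and let $w_1\ge\mu>0$. Assume that either
\begin{enumerate}
\item[(a)] $u_1(f)\ge u_i(f)$ for all $i$, or
\item[(b)] $S_1$ has $t_0$-tail dominance over all other groups, and $\Pr[p(x)\ge t_0,\ x\in S_1]\ge c$.
\end{enumerate}
Then every $h\in\cF_c$ satisfies
\begin{equation}\label{eq:size}
U(h)\le\frac{\lambda}{\lambda-1+\mu}\,U(f).
\end{equation}
If $p$ is $\alpha$-calibrated and $T=\TP(f)$, then also
\begin{equation}\label{eq:harmonic}
\TP(h)\le\alpha+\lambda\Big(\frac1{T/\mu+\alpha}+\frac{\lambda-1}{T+\alpha}\Big)^{-1}.
\end{equation}
Whenever $c\le w_1=\mu$, the factor in (\ref{eq:size}) is the best possible under either assumption.
\end{theorem}

After renumbering the groups, (a) always holds with $\mu=\min_iw_i$. Hence $\PoF(w,c,\lambda)=\lambda/(\lambda-1+\min_iw_i)$ for all $c\le\min_iw_i$.

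The last term in (\ref{eq:harmonic}) is a weighted harmonic mean of $T/\mu+\alpha$ and $T+\alpha$. Bounding it by the arithmetic mean gives (\ref{eq:old}) with $2\alpha$ in place of $4\alpha$. So the theorem implies (\ref{eq:old}) for every $\alpha$.

For $\lambda=1$ both factors equal $1/\mu$. The next theorem shows that this is no longer the truth once the capacity exceeds the size of the smallest group.

\begin{theorem}\label{thm:one}
For all $w$ and $c\in(0,1)$, with $\mu=\min_iw_i$,
\[
\PoF(w,c,1)=1+\min\Big\{\frac{1-\mu}{\mu},\ \frac{1-\mu}{c},\ \frac{1-c}{\mu}\Big\}.
\]
\end{theorem}

In particular, the factor $2$ of \cite{BLa} for two equal-sized groups is optimal exactly when $c\le1/2$. See Appendix \ref{app:price} for both proofs.

\subsection{Arbitrary groups}
We now remove all restrictions on the groups. Let $P(c,\lambda)=\sup_w\PoF(w,c,\lambda)$, where $w$ ranges over all lists of group sizes, of any length.

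\begin{theorem}\label{thm:main}
Let $c\in(0,1)$. Then $P(c,1)=1+1/c$. For $\lambda>1$, let $\omega$ be the smallest of
\[
\omega_1=\sqrt{\kappa\lambda}-\kappa,\qquad \omega_2=\frac c2,\qquad \omega_3=\frac{2c(1-c)}{\lambda},\qquad \omega_4=1-c .
\]
Then
\[
P(c,\lambda)=1+\begin{cases}
\dfrac{(\sqrt\lambda-\sqrt{\lambda-1})^2}{c} & \text{if }\omega=\omega_1,\\[3mm]
\dfrac1{\lambda-1}\Big(1-\dfrac c4-\dfrac{c\sqrt\lambda}{2(\sqrt\lambda-\sqrt{1-c})}\Big) & \text{if }\omega=\omega_2,\\[3mm]
\dfrac{1-c}{\lambda-1}\Big(1-\dfrac{4c(1-c)}{\lambda^2}\Big) & \text{if }\omega=\omega_3,\\[3mm]
\dfrac{1-c}{\lambda-c} & \text{if }\omega=\omega_4.
\end{cases}
\]
The supremum over $w$ is attained at $(\omega,1-\omega)$ in the first and fourth cases, and at $(\omega,c-\omega,1-c)$ in the other two.
\end{theorem}

For a small capacity, the first regime ends at $\lambda\approx1+c^2/4$, the second ends at $\lambda=4(1-c)$, and the third covers all larger $\lambda$. The fourth occurs only for $c\ge2/3$.

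The proof is in Appendix \ref{app:price}. For the upper bound we find a one-parameter family of inequalities that each group satisfies separately, and average over the groups. For the lower bound we give a matching configuration in each regime.

\section{Equal base rates}\label{sec:base}
The instances behind Theorem \ref{thm:main} have very different base rates in different groups. If the groups differ only in the information we have about them, the price of proportional fairness has order $1/\sqrt c$ rather than $1/c$.

\begin{theorem}\label{thm:base}
Assume $b_1=\dots=b_m$, and let $r=\min\{\sqrt c,2/3\}$. For any number of groups of any sizes and any $\lambda\ge1$, a $\lambda$-proportionally fair allocation $f$ satisfies
\[
U(f)\ge(2r-r^2)\,U(h)\qquad\text{for all }h\in\cF_c .
\]
\end{theorem}

The next claim shows that the bound is attained for $\lambda=1$ and every $c\le4/9$. It also shows that equal opportunity, which under equal base rates asks for equal group utilities, has no guarantee of this order.

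\begin{claim}\label{claim:example}
For every $c\in(0,1)$ there is a perfectly calibrated instance with two groups and equal base rates in which the price of proportional fairness is $1/(2\sqrt c-c)$. There is another such instance in which the price of equal opportunity is at least $(1+c)^2/(4c)$.
\end{claim}

Appendix \ref{app:base} contains both proofs.

\begin{thebibliography}{KJW+20}
\bibitem[BL26a]{BLa} E. Bachmat and I. Livni Navon. Fairness in limited resources settings. arXiv:2602.23026, February 2026.
\bibitem[BL26b]{BLb} E. Bachmat and I. Livni Navon. Fairness in limited resource prediction-driven decisions. Revised version of arXiv:2602.23026.
\bibitem[BFT11]{BFT} D. Bertsimas, V. F. Farias, and N. Trichakis. The price of fairness. \emph{Operations Research}, 59(1):17--31, 2011.
\bibitem[CDG23]{CDG} Y. Cao, Y. Ding, and D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339.
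\bibitem[DK20]{DK} K. Donahue and J. Kleinberg. Fairness and utilization in allocating resources with uncertain demand. In \emph{Conference on Fairness, Accountability, and Transparency}, pages 658--668, 2020.
\bibitem[HPS16]{HPS} M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In \emph{Advances in Neural Information Processing Systems 29}, 2016.
\bibitem[KMT98]{KMT} F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society}, 49(3):237--252, 1998.
\bibitem[KJW+20]{KJWCM} A. K. Krishnaswamy, Z. Jiang, K. Wang, Y. Cheng, and K. Munagala. Fair for all: best-effort fairness guarantees for classification. arXiv:2012.10216.
\bibitem[LDR+18]{LDRSH} L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. In \emph{International Conference on Machine Learning}, 2018.
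\bibitem[NPP15]{NPP} G. Nicosia, A. Pacifici, and U. Pferschy. Price of fairness for allocating a bounded resource. arXiv:1508.05253.
\end{thebibliography}

\appendix

\section{Proofs of Sections \ref{sec:prelim} and \ref{sec:char}}\label{app:char}

\begin{proof}[Proof of Claim \ref{claim:cal}]
Let $\psi$ be a function of $(p(x),g(x))$ with values in $[-1,1]$. Conditioning on $(p(x),g(x))$ gives
\begin{equation}\label{eq:cal}
\big|\E[\psi\cdot(y-p(x))\mid x\in S_i]\big|\le\alpha\qquad\text{for all }i.
\end{equation}
Taking $\psi=f-h/P$ and averaging over the groups, we get $\TP(f)-\TP(h)/P\ge U(f)-U(h)/P-\alpha\ge-\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
The objective is concave on the convex set $\cF_c$. Its derivative at $f$ in the direction $h-f$ is the left side of (\ref{eq:foc}) minus $\lambda$. This proves the equivalence.

Let $f$ be fair, and define $\sigma(x)=p(x)(1/u_{g(x)}+\kappa/U)$. Condition (\ref{eq:foc}) says that $f$ maximizes $\E[h\sigma]$ over $h\in\cF_c$. Choose $\nu\ge0$ with $\Pr[\sigma>\nu]\le c\le\Pr[\sigma\ge\nu]$. Some $h^*\in\cF_c$ equals $1$ where $\sigma>\nu$ and $0$ where $\sigma<\nu$. The function $(h^*-f)(\sigma-\nu)$ is nonnegative and has expectation at most $0$. Hence, almost surely, $f=1$ where $\sigma>\nu$ and $f=0$ where $\sigma<\nu$.

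If $\nu=0$, then $f=1$ wherever $p>0$, so $u_i=b_i$ for all $i$. Otherwise let $\theta=1/\nu$. On $S_i$ the sign of $\sigma-\nu$ is the sign of $p-t_i$, which gives the threshold property. Consequently $(h-f)(p-t_i)\le0$ almost surely on $S_i$, for every allocation $h$. Taking expectations gives (\ref{eq:tangent}). For $h=0$ this reads $t_ia_i\le u_i$, that is, $a_i\le z_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:program}]
We start with the upper bound. The choice $\theta=v_i=1$, $a_i=a_i'=c$ has gain $0$, which covers saturated instances. In any other instance, take $\theta$ and $a$ from Lemma \ref{lem:opt}, and let $v_i=u_i/U$ and $a_i'=a_i(h)$ for $h\in\cF_c$. This is a configuration, and averaging (\ref{eq:tangent}) gives $U(h)/U\le1+G$.

For the lower bound, fix a configuration and $\epsilon\in(0,1)$. Keep $\theta$, and replace $v_i,a_i,a_i'$ by
\[
(1-\epsilon)v_i+\epsilon,\qquad(1-\epsilon)a_i+\epsilon c,\qquad(1-\epsilon)a_i'+\epsilon c .
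\]
Then $z_i$ becomes $(1-\epsilon)z_i+\epsilon\lambda\theta$. Since $c\le\sum_iw_iz_i=\lambda\theta$, the result is again a configuration, and its gain tends to the original gain as $\epsilon\to0$. We may therefore assume that $v_i>0$ and $a_i,a_i'\ge\eta$ for all $i$, for some $\eta>0$.

Let $\ell_i=v_i/z_i$, so that $v_i-\ell_ia_i\ge0$. On an $\eta$ fraction of $S_i$ let $p=\delta\big(\ell_i+(v_i-\ell_ia_i)/\eta\big)$, and on the rest of $S_i$ let $p=\delta\ell_i$. Here $\delta>0$ is a common constant, small enough that $p\le1$. Every allocation $h$ satisfies
\[
u_i(h)\le\delta\big(v_i+\ell_i(a_i(h)-a_i)\big),
\]
with equality for a threshold allocation with $a_i(h)\ge\eta$.

The threshold allocation $f$ with rates $a$ thus has $u_i(f)=\delta v_i$ and $U(f)=\delta$. Since $\ell_i(1/v_i+\kappa)=1/\theta$, for every $h\in\cF_c$ the left side of (\ref{eq:foc}) is at most
\[
\sum_iw_i(1+\kappa v_i)+\frac1\theta\sum_iw_i(a_i(h)-a_i)=\lambda .
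\]
So $f$ is fair. The threshold allocation with rates $a'$ has total utility $\delta(1+G)$, and the price is at least $1+G$.
\end{proof}

\section{Proofs of Section \ref{sec:price}}\label{app:price}

\begin{proof}[Proof of Theorem \ref{thm:size}]
In a saturated instance $U(h)\le U(f)$, and by (\ref{eq:cal}) also $\TP(h)\le T+2\alpha$. These imply both bounds, so we assume that the instance is not saturated and use the notation of Lemma \ref{lem:opt}.

We first show that (b) implies (a). If $t_1<t_0$, then $f$ spends its whole capacity on $S_1$, contradicting $u_2>0$. Hence $t_1\ge t_0$. Suppose that $u_i>u_1$. Since $u\mapsto u/(1+\kappa u/U)$ is strictly increasing, $t_i>t_1$, and so
\[
u_i\le\E[p\,\one(p>t_1)\mid x\in S_i]\le\E[p\,\one(p>t_1)\mid x\in S_1]\le u_1 ,
\]
a contradiction. The middle step uses dominance and the identity $\E[p\,\one(p>t)]=t\Pr[p>t]+\int_t^1\Pr[p>r]\,dr$.

Under (a), inequality (\ref{eq:foc}) gives
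\[
U(h)\le\lambda\Big(\frac1{u_1}+\frac\kappa U\Big)^{-1}.
\]
Substituting $u_1\le U/\mu$ yields (\ref{eq:size}). By (\ref{eq:cal}) we also have $\TP(h)\le U(h)+\alpha$, $U\le T+\alpha$, and $u_1\le\E[f(x)y\mid x\in S_1]+\alpha\le T/\mu+\alpha$. Substituting these yields (\ref{eq:harmonic}).

For tightness, let $c\le w_1=\mu$ and take
\[
\theta=c/\lambda,\qquad v=(1/\mu,0,\dots,0),\qquad a=z,\qquad a'=(c/\mu,0,\dots,0).
\]
Then $z_1=c(\mu+\kappa)/(\lambda\mu)\le1$, so this is a configuration, and $1+G=a_1'/z_1=\lambda/(\kappa+\mu)$. Since $c=\lambda\theta$, the perturbation in the proof of Lemma \ref{lem:program} preserves $a=z$. The predictors built there are therefore constant on each group and largest on $S_1$. They satisfy (a), and they satisfy (b) with $t_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Here $z_i=\theta$, so $G$ is a convex combination of the numbers $(a_i'-a_i)/\theta$. Fix $i$. We have
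\[
\max\{w_i,c\}\,(a_i'-a_i)\le c-w_ia_i=\sum_{j\ne i}w_ja_j\le(1-w_i)\theta .
\]
The first inequality follows from $w_ia_i'\le c$ if $w_i\ge c$, and from $a_i'\le1$ if $w_i<c$. We also have
\[
w_i(a_i'-a_i)=\sum_{j\ne i}w_j(a_j-a_j')\le\sum_jw_ja_j(1-a_j')\le(1-c)\theta .
\]
Since $w_i\ge\mu$, Lemma \ref{lem:program} gives the upper bound.

For the lower bound let $w_1=\mu\le1/2$. Take $v=(1/\mu,0,\dots,0)$, $\theta=\min\{1,c/(1-\mu)\}$, $a_j=\theta$ for $j>1$, and $a_1=\max\{0,(c-1+\mu)/\mu\}$. Let $a_1'=\min\{1,c/\mu\}$ and $a_j'=(c-\mu a_1')/(1-\mu)$ for $j>1$. The gain $(a_1'-a_1)/\theta$ equals $(1-\mu)/\mu$ for $c\le\mu$, equals $(1-\mu)/c$ for $\mu\le c\le1-\mu$, and equals $(1-c)/\mu$ for $c\ge1-\mu$.
\end{proof}

We turn to the main theorem. For $\kappa>0$, choosing $v$ is the same as choosing $z$ subject to
\begin{equation}\label{eq:z}
z_i\ge\theta,\qquad\sum_iw_iz_i=\lambda\theta .
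\end{equation}
Since $\kappa v_i/z_i=1/\theta-1/z_i$ and $\sum_iw_i(a_i'-a_i)=0$, the gain satisfies
\begin{equation}\label{eq:gain}
\kappa G=\sum_iw_i\,\frac{a_i-a_i'}{z_i}.
\end{equation}
All four upper bounds come from the following claim.

\begin{claim}\label{claim:dual}
Let $\kappa>0$, and let $\rho\in(0,1)$ satisfy
\begin{equation}\label{eq:rho}
\lambda(1-\rho)^2\ge(1-c)\min\{1,2(1-\rho)\}.
\end{equation}
Put $s_0=\min\{2\rho,1\}$, $N=\rho^2+\kappa(1-\rho)^2$ and $\Psi(s)=N/s-c\rho^2/s^2$. Then every configuration with $G>0$, for any group sizes, satisfies $\kappa G\le\max_{s\in[s_0,1]}\Psi(s)$.
\end{claim}

\begin{proof}
If $\theta>1$, replacing $\theta$ by $1$ while keeping $v,a,a'$ gives a configuration with a larger gain. So assume $\theta\le1$. Let $s=\max\{\theta,s_0\}$, which is the point of $[\theta,1]$ closest to $2\rho$. Define
\[
\gamma=\frac{1-\rho}{s},\qquad A=\frac{s-\rho^2}{s^2},\qquad B=A+\gamma^2=\frac{s+1-2\rho}{s^2}.
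\]
Note that $A\ge0$ and $A\theta\le As\le1$. We show that for all $z\ge\theta$, $a\in[0,\min\{1,z\}]$ and $a'\in[0,1]$,
\begin{equation}\label{eq:point}
\frac{a-a'}{z}-Aa-\gamma^2z\le(1-a')(1-B\theta)-2\gamma a'.
\end{equation}
Both sides are affine in $(a,a')$, so it is enough to check three cases.
\begin{enumerate}
\item If $a'=0$, the left side is $\frac az(1-Az)-\gamma^2z\le(1-A\theta)-\gamma^2\theta=1-B\theta$.
\item If $a'=1$ and $a=0$, the left side is $-1/z-\gamma^2z\le-2\gamma$.
\item If $a'=1$ and $a=\min\{1,z\}$, the left side is decreasing for $z\ge1$, so we may assume $z\in[\theta,1]$. There it equals $1-1/z-Bz$. This function is concave, and its derivative at $z=s$ is $(2\rho-s)/s^2$. By the choice of $s$, its maximum on $[\theta,1]$ is at $s$, where its value is $-2\gamma$.
\end{enumerate}
Averaging (\ref{eq:point}) over the groups and using (\ref{eq:z}) and (\ref{eq:gain}), we get
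\[
\kappa G\le Ac+(1-c)-2\gamma c+\theta\big(\lambda\gamma^2-(1-c)B\big).
\]
If $\theta<s$, then $s=s_0$ and $s+1-2\rho=\min\{1,2(1-\rho)\}$, so the coefficient of $\theta$ is nonnegative by (\ref{eq:rho}). In all cases we may therefore replace $\theta$ by $s$. The right side then simplifies to
\[
\frac{\lambda(1-\rho)^2-1+2\rho}{s}-\frac{c\rho^2}{s^2}=\Psi(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\lambda=1$, let $\mu\to0$ in Theorem \ref{thm:one}. Now let $\kappa>0$. By Lemma \ref{lem:program} we need to find the largest gain. The configurations given below have positive gain, so it suffices to bound positive gains.

We use two elementary facts. First, $\Psi$ increases up to $s^*=2c\rho^2/N$ and decreases afterwards, with $\Psi(s^*)=N^2/(4c\rho^2)$. Second, $\omega_1$ is the positive root of $t^2=\kappa(1-2t)$, so $0<t\le\omega_1$ implies $t^2\le\kappa(1-2t)$. Recall also that $N=\lambda(1-\rho)^2-1+2\rho$.

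\medskip\noindent\emph{Upper bounds.} We apply Claim \ref{claim:dual} with a different $\rho$ in each case.
\begin{enumerate}
\item If $\omega=\omega_1$, take $\rho=\sqrt{\kappa/\lambda}=\omega_1/(1-\omega_1)$. Then $\lambda(1-\rho)^2=1-2\omega_1\ge1-c$, so (\ref{eq:rho}) holds. Also $N=2(\rho-\omega_1)=2\rho\omega_1$. Hence
\[
\kappa G\le\Psi(s^*)=\frac{\omega_1^2}{c}=\frac{\kappa(\sqrt\lambda-\sqrt\kappa)^2}{c}.
\]

\item If $\omega=\omega_2$, take $\rho=1-\sqrt{(1-c)/\lambda}$. Then (\ref{eq:rho}) holds and $N=2\rho-c$. From $\omega_2\le\omega_3$ we get $\lambda\le4(1-c)$, so $s_0=2\rho$. From $\omega_2\le\omega_1$ we get $\lambda(1-c)\ge(1-c/2)^2$, which is equivalent to
\begin{equation}\label{eq:case2}
2\rho-c\ge c\rho .
\end{equation}
Thus $s^*\le s_0$, and
\[
\kappa G\le\Psi(2\rho)=1-\frac c4-\frac{c}{2\rho}.
\]

\item If $\omega=\omega_3$, take $\rho=1-2(1-c)/\lambda$. From $\omega_3\le\omega_2$ we get $\rho\ge1/2$, so $s_0=1$ and (\ref{eq:rho}) holds with equality. Hence
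\[
\kappa G\le\Psi(1)=(1-c)\rho^2+\kappa(1-\rho)^2=1-c-\frac{4c(1-c)^2}{\lambda^2}.
\]

\item If $\omega=\omega_4$, take $\rho=\kappa/(\lambda-c)$, so that $1-\rho=(1-c)/(\lambda-c)$. From $\omega_4\le\omega_3$ we get $\lambda\le2c$. Hence $\lambda(1-\rho)\ge2(1-c)$, which implies (\ref{eq:rho}). From $\omega_4\le\omega_1$ we get $(1-c)^2\le\kappa(2c-1)$, so $N\le2c\rho^2$ and $s^*\ge1$. Thus
\[
\kappa G\le\Psi(1)=\frac{\kappa(1-c)}{\lambda-c}.
\]
\end{enumerate}

\noindent\emph{Lower bounds.} In cases 1 and 4 take $w=(\omega,1-\omega)$ and
\[
\theta=\frac c{1-\omega},\qquad v=\Big(\frac1\omega,0\Big),\qquad a=(0,\theta),\qquad a'=\Big(1,\frac{c-\omega}{1-\omega}\Big).
\]
This is a configuration because $\omega\le\min\{c,1-c\}$. Its gain is $\frac{\omega(1-\omega)}{c(\omega+\kappa)}$. This equals $(\sqrt\lambda-\sqrt\kappa)^2/c$ for $\omega=\omega_1$, and $(1-c)/(\lambda-c)$ for $\omega=\omega_4$.

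In cases 2 and 3 keep the values of $\rho$ and $s_0$ from above. Take $w=(\omega,c-\omega,1-c)$ and
\[
\theta=\frac{c(1-\rho)}{1-c},\qquad z=\Big(\frac{s_0}{1-\rho},\,s_0,\,\theta\Big),\qquad a=(0,s_0,\theta),\qquad a'=(1,1,0).
\]
In both cases $(c-\omega)s_0=c\rho$, so $\sum_iw_ia_i=c$. The sum $\sum_iw_iz_i$ is $c/(1-\rho)$ in case 2 and $2c$ in case 3, and in each case this equals $\lambda\theta$. Finally $\theta\le s_0\le1$. In case 2 this is (\ref{eq:case2}), and in case 3 it says $2c\le\lambda$, which is $\omega_3\le\omega_4$. So (\ref{eq:z}) holds and we have a configuration. By (\ref{eq:gain}),
\[
\kappa G=-\frac{\omega(1-\rho)}{s_0}+(c-\omega)\Big(1-\frac1{s_0}\Big)+1-c .
\]
This is $1-c/4-c/(2\rho)$ in case 2 and $1-c-c(1-\rho)^2$ in case 3, matching the upper bounds.
\end{proof}

\section{Proofs of Section \ref{sec:base}}\label{app:base}
We first isolate the inequality to which Theorem \ref{thm:base} reduces.

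\begin{claim}\label{claim:ineq}
Let $0<e<\xi<1$, $0<r\le2/3$ and $C\ge\max\{e,r^2\}$. Then
\[
\xi(1-\xi)\,e(\xi-e)\le(1-r)^2\,C\,(\xi^2+C-e).
\]
\end{claim}

\begin{proof}
Denote the left side by $L$, and let $H(s)=s^2(1-s)^2(\xi^2+s^2-e)$ for $s\in[\sqrt e,1)$. Since
\[
(1-\xi)(1-e/\xi)=1+e-\xi-e/\xi\le(1-\sqrt e)^2,
\]
we have $L\le H(\sqrt e)$. If $r\le\sqrt e$, the right side of the claim is at least $H(\sqrt e)$, and we are done.

Otherwise $\sqrt e<r\le2/3$, and the right side is at least $H(r)$. Let $k=e/\xi$. Using $\xi^2(1-\xi)\le4/27$ and $k(1-k)\le\frac13(\frac43-k)$, we get
\[
L=\xi^3(1-\xi)k(1-k)\le\frac4{81}\Big(\frac{4\xi}3-e\Big)\le\frac4{81}\Big(\xi^2+\frac49-e\Big)=H(2/3).
\]
With $K=\xi^2-e$,
\[
(\log H)''(s)=-\frac2{s^2}-\frac2{(1-s)^2}+\frac{2(K-s^2)}{(s^2+K)^2}.
\]
The last term is nonpositive if $K\le s^2$, and at most $1/s^2$ otherwise. So $\log H$ is concave, and $H(r)\ge\min\{H(\sqrt e),H(2/3)\}\ge L$.
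\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:base}]
Suppose $f$ is fair for $\lambda>1$ and $f_1$ is fair for $\lambda=1$. Adding the two optimality inequalities between them gives $U(f)\ge U(f_1)$. So we may assume that $\lambda=1$ and that the instance is not saturated. Divide all utilities and thresholds by the common base rate, so that $u_i(h)\le1$ for every $h$, with equality for $h\equiv1$. Let $\beta=2r-r^2=1-(1-r)^2$.

By Lemma \ref{lem:opt}, $u_i=\theta t_i$. Put $d_i=\theta-a_i$, which lies in $[0,\theta)$ because $0<a_i\le\theta$. Then $t_id_i<u_i\le1$ and $\theta=c+\sum_iw_id_i$. Inequality (\ref{eq:tangent}) becomes $u_i(h)\le t_i(d_i+a_i(h))$. For $h\equiv1$ it gives
\begin{equation}\label{eq:t}
t_i\ge\frac1{1+d_i}.
\end{equation}

Fix $h\in\cF_c$ and let $\pi_i=\min\{1,\ t_ia_i(h)/(1-t_id_i)\}$. Since $u_i(h)\le\min\{1,t_i(d_i+a_i(h))\}$,
\begin{equation}\label{eq:pi}
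u_i(h)\le\pi_i+(1-\pi_i)t_id_i,\qquad \pi_i\Big(\frac1{t_i}-d_i\Big)\le a_i(h).
\end{equation}
We now merge the groups into two classes, using the weights $w_i\pi_i$ and $w_i(1-\pi_i)$. Define
\[
\xi=\sum_iw_i\pi_i,\qquad C=c+\sum_iw_i\pi_id_i,\qquad d=\frac1{1-\xi}\sum_iw_i(1-\pi_i)d_i,
\]
with $d=0$ if $\xi=1$. Then $\theta=C+(1-\xi)d$.

For the first class, (\ref{eq:pi}) gives $\sum_iw_i\pi_i/t_i\le C$. By Cauchy--Schwarz, $\sum_iw_i\pi_it_i\ge\xi^2/C$. For the second class, $\theta-\beta d_i\ge0$, and the function $s\mapsto(\theta-\beta s)/(1+s)$ is convex for $s\ge0$. By (\ref{eq:t}) and Jensen's inequality,
\[
\sum_iw_i(1-\pi_i)\,t_i(\theta-\beta d_i)\ge(1-\xi)\frac{\theta-\beta d}{1+d}.
\]
Combining these bounds with $U(f)=\theta\sum_iw_it_i$ and (\ref{eq:pi}), we get
\[
U(f)-\beta U(h)\ge\frac{\theta\xi^2}{C}-\beta\xi+(1-\xi)\frac{\theta-\beta d}{1+d}.
\]
Let $e=C-\xi d$. Substituting the values of $\theta$ and $\beta$ and expanding gives
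\[
(1+d)\big(U(f)-\beta U(h)\big)\ge(1-r)^2(\xi+d)-\frac{(1-\xi)\,e(\xi-e)}{C}.
\]
The subtracted term is positive only if $0<e<\xi<1$. In that case multiply the right side by $\xi C$, and use $\xi(\xi+d)=\xi^2+C-e$. The result is nonnegative by Claim \ref{claim:ineq}, which applies because $C\ge e$ and $C\ge c\ge r^2$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:example}]
Let $\xi\in(c,1)$ and $0<b\le c$, and take groups of sizes $\xi$ and $1-\xi$. Set $p=b\xi/c$ on a $c/\xi$ fraction of $S_1$, $p=0$ on the rest of $S_1$, and $p=b$ on $S_2$. Let $y\sim\mathbf{Ber}(p(x))$. Both base rates are $b$, and the optimal allocation has total utility $b\xi$. Every allocation satisfies
\begin{equation}\label{eq:ex}
u_1(h)\le\frac{b\xi}{c}\,a_1(h),\qquad u_2(h)=b\,a_2(h).
\end{equation}

The threshold allocation $f$ with $a_1=a_2=c$ has $u_1=b\xi$ and $u_2=bc$. By (\ref{eq:ex}), $u_i(h)/u_i\le a_i(h)/c$, so (\ref{eq:foc}) holds with $\lambda=1$ and $f$ is proportionally fair. The price is $\xi/(\xi^2+(1-\xi)c)$, which equals $1/(2\sqrt c-c)$ for $\xi=\sqrt c$.

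An allocation of capacity $c$ that satisfies equal opportunity has $u_1=u_2=U$. By (\ref{eq:ex}), $c\ge(U/b)(c+1-\xi)$. The price of equal opportunity is therefore at least $\xi(1+c-\xi)/c$, which equals $(1+c)^2/(4c)$ for $\xi=(1+c)/2$.
\end{proof}

\end{document}
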